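# LISTING ADJACENT EXTREME FLOWS IN GENERALIZED NETWORKS WITH POLYNOMIAL DELAY

Claude

*Autonomous unpublished manuscript*

ABSTRACT - Gallo and Sodini matched the neighbors of an extreme flow in a pure network with a set of cycles. We consider generalized networks, whose rational constraint matrices have at most two nonzero entries per column, and prove that under any degeneracy the neighbors of an extreme flow can be listed with polynomial delay in polynomial space. If a fixed number of arbitrary rows and columns is added, the edges at an extreme flow can still be listed in time polynomial in the input length and in their number.

## 1. Introduction.

Consider a rational $n\times m$ matrix $E$, a rational vector $e$, and capacities $b_j$ which are positive rationals or $+\infty$. They define the polyhedron $P$ of flows

$$Ex=e,\qquad 0\le x\le b. \tag{1.1}$$

Its vertices are the extreme flows. We speak of a *generalized network* when every column of $E$ has at most two nonzero entries, of any sign and size. This covers pure networks, networks with gains, bidirected networks and fractional $b$-matchings.

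Concave minimization and vertex enumeration both call for the neighbors of a given extreme flow. A degenerate extreme flow may have exponentially many bases even if it has few neighbors, so pivoting does not list the neighbors efficiently.

For pure networks, Gallo and Sodini (1978) proved that the neighbors correspond to the augmenting cycles which form no further cycle with the floating arcs. Once those arcs are contracted, one has only to list directed cycles, as in Read and Tarjan (1975). Provan (1994) listed all the extreme flows of a pure network in time quadratic in their number.

For generalized networks, the subgraphs that replace cycles are described in Zaslavsky (1991) and in Felsner and Knauer (2011). Behrend (2013) characterizes the edges of fractional perfect $b$-matching polytopes. The enumeration algorithm of Abdullahi et al. (2003) assumes that $P$ is simple. The algorithms of Bussieck and Lübbecke (1998) and of Reimers and Stougie (2014) allow degeneracy, but require 0/1 vertices and bounded branch-width respectively.

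For a pure network with one side equation, Khachiyan et al. (2008) showed that listing the vertices alone is NP-hard. Boros et al. (2008) left open the complexity of listing the extreme directions of that polyhedron.

Our main result is Theorem 3.2. Its first part carries the correspondence of Gallo and Sodini over to generalized networks, and is routine linear algebra. The contribution is that the correspondence can be generated with polynomial delay in polynomial space, with no assumption of nondegeneracy or boundedness. The same holds for the edges along which a prescribed arc changes.

The difficulty is that linear programming tells whether one arc occurs in some edge direction, but not whether several arcs occur in the same one. We show that every edge direction can be built one arc at a time so that, at each stage, a single arc forces all those already chosen.

Theorem 4.1 allows fixed numbers of side constraints and side variables. It bounds the total time, not the delay, and it leads to an answer to the question of Boros et al. We make no attempt to keep the degrees of the polynomials low.

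## 2. Basic definitions.

A matrix has *type* $(k,\ell)$ if $k$ *side rows* and $\ell$ *side columns* are specified, whose removal leaves at most two nonzero entries per column. A generalized network has type $(0,0)$.

Columns are called *arcs*, and rows other than side rows are called *nodes*. An arc *meets* a node if the corresponding entry is nonzero. A *link* meets exactly two nodes and a *half-arc* exactly one; an arc may also meet none. For a set $T$ of arcs, $N(T)$ is the set of nodes met by $T$. A nonempty $T$ is *connected* if any two of its arcs are joined by a sequence of arcs of $T$ in which consecutive arcs meet a common node. Dependence and nullity of $T$ refer to its columns.

The support of a vector $z$ is written $A(z)$. As in [8], the arcs of

$$A_1(x)=\{j:0<x_j<b_j\}$$

are *floating* for the flow $x$, and the others are *blocked*.

A *generalized cycle* is a vector $\mu\neq0$ with $E\mu=0$ whose support is a minimal dependent set. Positive multiples are identified. In a pure network these are the oriented cycles. With gains, the support may for instance consist of two cycles joined by a path, or of three paths with common ends [7], [14]. Given a flow $x^0$, we put

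$$\delta(\mu)=\sup\{\theta\ge0:x^0+\theta\mu\in P\}.$$

For a matrix $M$ and an independent set $J$ of its columns, let

$$K(M,J)=\{z:Mz=0,\ z_j\ge0\text{ for }j\notin J\},\qquad K(M)=K(M,\emptyset).$$

These cones are pointed. By a *ray* we mean an extreme ray, or a nonzero vector on it. The usual rank criterion says that, for $0\ne z\in K(M,J)$,

$$z\text{ is a ray}\iff A(z)\cup J\text{ has nullity one}. \tag{2.1}$$

In particular, the support of a ray is a minimal dependent set and determines the ray. We use [13] for standard facts on polyhedra, and for the polynomiality of Gaussian elimination and linear programming.

The input length is denoted by $L$, and "polynomial" alone means polynomial in $L$. Lists have no repetitions. An algorithm has *polynomial delay* if it spends polynomial time before its first output, between consecutive outputs, and after the last one. Two known tools will be needed.

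**PROPOSITION 2.1** (Capelli and Strozecki [6]). *Let a set of objects of polynomial size be recognizable in polynomial time. Suppose that it can be listed in polynomial space so that, for a polynomial $p$ and every $i\geq 1$, by time $i\,p(L)$ the algorithm has either stopped or produced $i$ objects. Then it can be listed with polynomial delay in polynomial space.*

The second tool is the reverse search of Avis and Fukuda [2], in the following form.

**PROPOSITION 2.2.** *Let $Q$ be a pointed polyhedron with $\nu$ vertices, given by rational linear constraints. Suppose a deterministic procedure lists the neighbors of any vertex. Then the vertices can be listed with at most $2\nu$ successive calls of the procedure. The additional space is polynomial, and so is the additional time at the start, per call, and per neighbor produced.*

PROOF: If $Q\ne\emptyset$, compute a vertex $x^*$. Let $\varphi$ be the sum of the slacks of the inequalities tight at $x^*$. It is nonnegative on $Q$ and vanishes only at $x^*$.

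At a vertex $x\ne x^*$, normalize the feasible directions so that the slacks which vanish at $x$ grow at total rate one. This gives a polytope whose vertices are the edge directions. Among its points minimizing the rate of change of $\varphi$, take the lexicographically smallest. That rate is negative, so the corresponding edge is bounded. Call its other end the parent of $x$.

This defines a tree rooted at $x^*$, which we traverse depth first. To find the next child of $x$, restart the procedure at $x$, skip its outputs up to the child just left (if any), and compute the parent of each later output. If no child remains, move to the parent of $x$. There are $2\nu-1$ arrivals at vertices, and each uses one call. □

## 3. Adjacent extreme flows.

We start from the standard description of basic solutions [13].

**THEOREM 3.1.** *The extreme flows are the flows $x$ for which $A_1(x)$ is independent.*

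Thus, after changing the signs of the arcs at capacity, the feasible directions at an extreme flow $x^0$ form a cone $K(M,A_1(x^0))$, where $M$ has the type of $E$. Its rays correspond to the edges of $P$ at $x^0$.

The first lemma plays the part of contracting the floating arcs. Side rows are allowed for use in Section 4.

**LEMMA 3.1.** *Let $M$ have type $(k,0)$ and let $J$ be independent. One can compute in polynomial time a matrix $M'$ of type $(k',0)$, with $k'\le k$, such that dropping the coordinates in $J$ maps $K(M,J)$ bijectively onto $K(M')$.*

PROOF: Take $j\in J$. If $j$ meets a node $v$, use row $v$ to clear the rest of column $j$, and then delete that row and that column. At most one other node $w$ has its row changed. Any column that gains a nonzero entry at $w$ loses one at $v$.

If $j$ meets no node, its column is nonzero in some side row. Use that row instead; the rows of the nodes are then unchanged.

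In both cases the deleted equation determines $z_j$, and the rest of $J$ stays independent. Repeating the step is Gaussian elimination. □

In the next three lemmas $M$ is a generalized network with at most $m$ arcs. If $R$ is the support of a ray of $K(M)$ and $T\subseteq R$ is connected, define

$$B_R(T)=\{j\in R\setminus T: j\text{ meets }N(T)\},$$

$$K_R(T)=\{z\in K(M):z_j=0\text{ for every }j\notin R\text{ that meets }N(T)\}.$$

**LEMMA 3.2.** *Let $T$ be a connected proper subset of $R$. Then $|B_R(T)|\le4$. Moreover, for each $c\in T$, the coordinate $z_c$ is on $K_R(T)$ a fixed linear combination of at most two coordinates $z_j$ with $j\in B_R(T)$.*

PROOF: Since $R$ is minimal dependent and $|R|\ge2$, each of its arcs meets a node, $T$ is independent, and $|R|\le|N(R)|+1$.

Let $d(v)$ be the number of arcs of $R$ meeting $v$. The equation at $v$ gives $d(v)\ge2$ for all $v\in N(R)$. Writing $h(S)$ for the number of half-arcs in $S$, we have

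$$\sum_{v\in N(R)}(d(v)-2)=2|R|-h(R)-2|N(R)|\le2-h(R). \tag{3.1}$$

Put $U=N(T)$. Let $\beta$ count the pairs $(v,j)$ with $v\in U$, $j\in R\setminus T$ and $j$ meeting $v$. The terms of the sum in (3.1) are nonnegative, so

$$\beta=\sum_{v\in U}d(v)-\big(2|T|-h(T)\big)\le2(|U|-|T|)+2. \tag{3.2}$$

Independence gives $|T|\le|U|$. The links of $T$ connect $U$, so $|T|\ge|U|-1$. Hence $|B_R(T)|\le\beta\le4$.

On $K_R(T)$, the equations at the nodes of $U$ involve only the arcs of $T\cup B_R(T)$. We distinguish two cases.

If $|T|=|U|$, then $\beta\le2$, and the submatrix with rows $U$ and columns $T$ is nonsingular. Solving for $z_c$ gives the claim.

If $|T|=|U|-1$, then $T$ is a tree of links spanning $U$. Removing $c$ leaves two trees. One of them, with nodes $U_1$ and arcs $T_1$, accounts for at most two of the $\beta$ pairs. The arcs of $T$ meeting $U_1$ are those of $T_1\cup\{c\}$. Root this tree at the end of $c$ in $U_1$. Assign $c$ to the root, and assign to every other node the arc to its parent. In a suitable order, the submatrix with rows $U_1$ and columns $T_1\cup\{c\}$ is then triangular with nonzero diagonal. The equations at $U_1$ therefore express $z_c$ through the arcs of $B_R(T)$ that meet $U_1$, and there are at most two of these. □

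Now fix an arc $a$. As in [5], we shall test partial solutions by linear programming. Let $T$ be a connected set containing $a$, let $c\in T$, and let $B$ be a set of at most four arcs outside $T$. Put

$$Q(T,B,c)=\{z\in K(M):z_c=1,\ z_j=0\text{ for every }j\notin T\cup B\text{ that meets }N(T)\}.$$

If this polyhedron is nonempty, its lexicographically smallest point $z$ is a vertex and can be computed in polynomial time. It is a ray of $K(M)$. Otherwise, by (2.1), some $z'\neq0$ supported in $A(z)$ would satisfy $Mz'=0$ and $z'_c=0$, and both $z\pm\varepsilon z'$ would lie in $Q(T,B,c)$ for small $\varepsilon>0$.

We call $T$ *certified* if, for some pair $(B,c)$, this point exists and is positive on all of $T$. The point given by the first such pair, in a fixed order, is the *witness* $w(T)$. There are $O(m^5)$ pairs, so the test and the witness take polynomial time.

We do not claim that every connected subset of a ray's support is certified. The next lemma shows that enough of them are.

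**LEMMA 3.3.** *Let $\rho$ be a ray of $K(M)$ whose support $R$ contains $a$. There are certified sets*

$$\{a\}=T_1\subset T_2\subset\dots\subset T_r=R,\qquad |T_s|=s,$$

*and $w(R)$ is the ray $\rho$.*

PROOF: Let $T$ be connected, with $a\in T\subseteq R$. Say that $c\in T$ *controls* $T$ if every $z\in K_R(T)$ with $z_c>0$ is positive on all of $T$.

A controlled set is certified. Indeed $|B_R(T)|\le4$, by Lemma 3.2 or because $B_R(R)=\emptyset$. The set

$$Q(T,B_R(T),c)=\{z\in K_R(T):z_c=1\}$$

contains a multiple of $\rho$, and all its points are positive on $T$.

Clearly $a$ controls $\{a\}$. Suppose that $c$ controls $T\ne R$. By Lemma 3.2, and since $\rho_c>0$, there are $i,j\in B_R(T)$ such that

$$z_c=\alpha z_i+\alpha' z_j\quad\text{on }K_R(T),\qquad \alpha>0. \tag{3.3}$$

Here we take $\alpha'=0$ if only one term occurs. The set $T'=T\cup\{i\}$ is connected, and $K_R(T')\subseteq K_R(T)$.

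If $\alpha'\le0$, then $z_c>0$ implies $z_i>0$, so $c$ controls $T'$.

If $\alpha'>0$, then $z_i>0$ implies $z_c>0$, so $i$ controls $T'$.

The chain therefore continues up to $R$. Finally, the support of $w(R)$ is minimal dependent and contains $R$, so it equals $R$. □

**LEMMA 3.4.** *The rays of $K(M)$ whose support contains $a$ can be listed with polynomial delay in polynomial space.*

PROOF: Let $R$ be the support of such a ray, and let $\mathcal T(R)$ be the family of its connected subsets containing $a$. Each $T\in\mathcal T(R)$ is the connected component of $a$ in $R\setminus B_R(T)$. By Lemma 3.2, $\mathcal T(R)$ can thus be computed from $R$ in polynomial time, and

$$|\mathcal T(R)|\le q:=(m+1)^4. \tag{3.4}$$

A certified set $T$ belongs to $\mathcal T(A(w(T)))$. Hence each ray is the witness of at most $q$ sets.

Call a set *reachable* if it ends a chain of certified sets that starts at $\{a\}$ and adds one arc at a time. The reachable members of $\mathcal T(R)$ can be found in polynomial time, in order of increasing size, because their chains stay in $\mathcal T(R)$. Reachability of an arbitrary set $T$ is therefore decidable in polynomial time: test whether it is certified, and if so take $R=A(w(T))$.

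If $\{a\}$ is not certified, the list is empty by Lemma 3.3. Otherwise, let the parent of a reachable $T\ne\{a\}$ be $T\setminus\{j\}$, for the least $j\in T$ which makes this set reachable. We obtain a tree of depth less than $m$, in which parents and children are computable in polynomial time. Traverse it depth first, ordering children by the added arc. This takes polynomial space, and polynomial time from one newly visited set to the next.

On first visiting $T$, output $w(T)$ unless an earlier set had the same ray as witness. This test needs no record of the past. All reachable sets with that witness lie in $\mathcal T(A(w(T)))$, and their order of visit is found by comparing their paths from the root.

Every witness is a ray whose support contains $a$. By Lemma 3.3 every such ray is output, and it is output only once. After $t$ sets have been visited, all their witnesses have been output, and by (3.4) these are at least $t/q$ distinct rays. Rays are recognizable by (2.1), so Proposition 2.1 applies. □

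We now come to the main result.

**THEOREM 3.2.** *Let $x^0$ be an extreme flow of a generalized network. Let $\Gamma$ be the set of generalized cycles $\mu$ such that $\delta(\mu)>0$ and $A(\mu)\cup A_1(x^0)$ supports no generalized cycle other than $\pm\mu$.*

*(i) The members of $\Gamma$ are exactly the directions of the edges of $P$ at $x^0$. Thus $\mu\mapsto x^0+\delta(\mu)\mu$ is a bijection from the members of $\Gamma$ with $\delta(\mu)<\infty$ onto the extreme flows adjacent to $x^0$.*

*(ii) The extreme flows adjacent to $x^0$ can be listed with polynomial delay in polynomial space.*

*(iii) More generally, let $\Sigma$ be any set of pairs $(a,\sigma)$, where $a$ is an arc and $\sigma=\pm1$. The members of $\Gamma$ with $\sigma\mu_a>0$ for at least one $(a,\sigma)\in\Sigma$ can be listed with polynomial delay in polynomial space.*

PROOF: (i) By (2.1), a feasible direction $z\neq0$ is an edge direction exactly when $A(z)\cup A_1(x^0)$ has nullity one. In that case every dependence among these columns is a multiple of $z$, so $z\in\Gamma$. If the nullity is larger, some nonzero dependence vanishes on a chosen arc of $A(z)$. Its support contains that of a generalized cycle other than $\pm z$, so $z\notin\Gamma$.

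(iii) First take a single pair $(a,\sigma)$. If $a$ is blocked and $\sigma$ points out of $[0,b_a]$, there is nothing to list. Otherwise, obtain $M$ from $E$ by changing the signs of the arcs at capacity, and also that of $a$ if $a$ is floating and $\sigma=-1$. Put $J=A_1(x^0)\setminus\{a\}$.

Up to these sign changes, $K(M,J)$ consists of the feasible directions with $\sigma z_a\ge0$. If $z_a\ne0$, then $A(z)\cup J=A(z)\cup A_1(x^0)$. By (2.1), the required members of $\Gamma$ are therefore the rays of $K(M,J)$ whose support contains $a$. Lemmas 3.1 and 3.4 list them.

For a general $\Sigma$, treat its at most $2m$ pairs in turn, and suppress any $\mu$ that also satisfies an earlier pair. A suppressed $\mu$ has already been output. So, as long as at most $s$ outputs have been made, each run has produced at most $s$ vectors, and the elapsed time is at most $2m(s+1)$ times a polynomial. Proposition 2.1 gives the claim.

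(ii) We have $\delta(\mu)<\infty$ exactly when $\mu_a<0$ for some arc $a$, or $\mu_a>0$ for some arc of finite capacity. Apply (iii) to these pairs, and then use (i). □

For a pure network, part (i) is Theorem 3.2 of [8]. Combining (ii) with Proposition 2.2 extends the quadratic bound of [10].

**COROLLARY 3.1.** *The $\nu$ extreme flows of a generalized network can be listed in time $(\nu+1)^2L^{O(1)}$ and polynomial space, whether or not $P$ is simple or bounded.*

## 4. Side constraints and side variables.

With side rows the support of a ray need not be connected, and Lemma 3.2 no longer holds. The support does, however, split into few pieces, each of which is forced by one arc.

**LEMMA 4.1.** *If $M$ has type $(k,0)$, the $\nu$ rays of $K(M,J)$ can be listed in time $(L(\nu+1))^{O(k+1)}$ and polynomial space.*

PROOF: By Lemma 3.1 we may take $J=\emptyset$. Let $\rho$ be a ray with support $R$, and define $d(v)$ as before. Now $|R|\le|N(R)|+k+1$ and $d(v)\ge2$ on $N(R)$. Hence

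$$\sum_{v\in N(R)}(d(v)-2)\le2|R|-2|N(R)|\le2k+2.$$

Let $D$ be the set of nodes with $d(v)=2$. At most $2k+2$ nodes of $N(R)$ lie outside $D$, so $|R|-|D|\le3k+3$.

Form a multigraph $H(\rho)$ whose vertices are the arcs of $R$. Each $v\in D$ gives an edge joining the two arcs that meet $v$. All degrees are at most two, so the components are paths (possibly single vertices) and cycles. The number of path components is $|R|-|D|$.

If $C$ is a cycle component, no arc of $R\setminus C$ meets $N(C)$. The restriction of $\rho$ to $C$ therefore satisfies all the node equations. These restrictions are linearly independent. On the other hand, the solutions of the node equations supported in $R$ form a space of dimension at most $k+1$, since $k$ more equations reduce it to a line. Thus there are at most $k+1$ cycle components, and

$$H(\rho)\text{ has at most }4k+4\text{ components}. \tag{4.1}$$

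A *string* is a sequence $(j_1,v_1,j_2,\dots,v_{r-1},j_r)$, with $r\ge1$, of distinct arcs and distinct nodes, in which $j_i$ and $j_{i+1}$ meet $v_i$. Call it *admissible* if the following system is feasible:

$$z\in K(M),\qquad z_{j_1}=1,\qquad z_j=0\ \text{ whenever $j$ meets $v_i$ and }j\notin\{j_i,j_{i+1}\}. \tag{4.2}$$

Every path in some $H(\rho)$ is an admissible string. Conversely, if (4.2) is feasible, a vertex $\rho$ of it is a ray, by the argument given for $Q(T,B,c)$. The equation at $v_i$ shows that $\rho_{j_i}>0$ implies $\rho_{j_{i+1}}>0$. So the string is a path in $H(\rho)$.

A path in $H(\rho)$ is determined by its first vertex, its first edge and its length. There are consequently at most $2m^2\nu$ admissible strings. Initial parts of admissible strings are admissible, so a depth first search generates them all with polynomial delay in polynomial space.

By (4.1), the support of every ray is the union of the arc sets of $4k+4$ admissible strings, with repetitions allowed. Run through all such tuples by nested searches. For each union, test whether it has nullity one and carries a strictly positive dependence. To avoid repeating a ray, rerun the search up to the current tuple before each output. This at most squares the running time. □

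Side columns are handled by a recursion on cones of feasible directions. The count of faces in the proof is in the spirit of the use of Carathéodory's theorem in [12].

**LEMMA 4.2.** *If $M$ has type $(k,\ell)$, the $\nu$ rays of $K=K(M,J)$ can be listed in polynomial space and in time*

$$(L(\nu+1))^{O((k+1)(\ell+1))}. \tag{4.3}$$

PROOF: We use induction on $\ell$. The case $\ell=0$ is Lemma 4.1.

Consider first the rays that vanish on all side columns. They are among the rays of the section $K_0$ of $K$ on which these coordinates vanish, and $K_0$ is given by a matrix of type $(k,0)$.

Let $z$ be any ray of $K_0$, and let $F$ be the face of $K$ containing $z$ in its relative interior. Let $S$ be the subspace of the linear hull of $F$ on which the side coordinates vanish. A neighborhood of $z$ in $S$ lies in $K_0$, so $\dim S=1$. Hence $\dim F\le\ell+1$, and $F$ determines $z$. In turn, $F$ is determined by at most $\ell+1$ rays of $K$ spanning its linear hull. So $K_0$ has at most $(\nu+1)^{\ell+1}$ rays. List them by Lemma 4.1, and keep those that pass the test (2.1) for $K$.

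For the remaining rays, take a side column $s$ and a sign $\sigma$, and put

$$Q=\{z\in K:\sigma z_s=1\}.$$

A point $\rho\in Q$ is a vertex exactly when $J'=(A(\rho)\cup J)\setminus\{s\}$ is independent. By (2.1), this means that $\rho$ is a ray of $K$. The feasible directions of $Q$ at such a vertex form the cone $K(M',J')$, where $M'$ is $M$ without column $s$. This matrix has type $(k,\ell-1)$.

The cone $K(M',J')$ has fewer than $\nu$ rays. Indeed, each edge of $Q$ at $\rho$ is the intersection of $Q$ with a two-dimensional face of $K$ containing $\rho$, and that face is determined by its other ray.

By induction we can therefore list the edges of $Q$ at $\rho$, and so the neighbors of $\rho$. Proposition 2.2 then lists the vertices of $Q$ with at most $2\nu$ recursive calls. We do this for all $2\ell$ pairs $(s,\sigma)$, and output a ray only when $s$ is the first side column in its support.

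The recursion has depth $\ell$, and each call makes at most $4\ell\nu$ further calls. Every recursive call concerns a column submatrix of $M$ and a cone with at most $\nu$ rays. Its own work is at most $\big(L(\nu+1)^{\ell+1}\big)^{O(k+1)}$. This gives (4.3). Each level uses polynomial space. □

**THEOREM 4.1.** *Let the matrix $E$ of (1.1) have type $(k,\ell)$. Each of the following sets can be listed in polynomial space and in time (4.3), where $\nu$ is the size of that set:*

*(i) the edges of $P$, bounded or not, at a given extreme flow;*

*(ii) the extreme flows and the extreme directions of $P$, taken together.*

*In particular, for fixed $k$ and $\ell$ and bounded $P$, both the neighbors of an extreme flow and the set of all extreme flows can be listed in time polynomial in the input and the output.*

PROOF: Part (i) is Lemma 4.2 applied to the cone of feasible directions.

For (ii), we may assume $P\neq\emptyset$. The bounded edges at a vertex end in distinct vertices, and the unbounded ones have distinct extreme directions. Each vertex thus has at most $\nu$ edges, and (i) together with Proposition 2.2 lists the vertices. The extreme directions are the rays of $K(M)$, where $M$ consists of the columns of infinite capacity. Lemma 4.2 lists them. □

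**COROLLARY 4.1.** *Suppose $E$ is given as $E_0+XY$, where $E_0$ is a generalized network, $X$ and $Y$ are rational, and $X$ has $r$ columns. Then the conclusions of Theorem 4.1 hold with $k=\ell=r$.*

PROOF: The map $z\mapsto(z,Yz)$ identifies $K(E,J)$ with $K(M,J\cup I)$, where

$$M=\begin{bmatrix}E_0&X\\Y&-I_r\end{bmatrix}$$

and $I$ is the set of the last $r$ columns. The set $J\cup I$ is independent, because any dependence on it has the form $(z,Yz)$ with $Ez=0$ and $A(z)\subseteq J$. Since $M$ has type $(r,r)$, Lemma 4.2 applies. Deleting columns and changing their signs preserve the form of $E$, so the proof of Theorem 4.1 goes through. □

For a digraph $G$ with rational arc weights $w$, let $P(G,w)$ be the polyhedron of nonnegative circulations $y$ with $wy=-1$. Its vertices correspond to the negative cycles of $G$ [4, Theorem 1]. Boros et al. [4, Section 4] ask whether its extreme directions, alone or together with its vertices, can be generated in incremental polynomial time. The answer is yes.

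**COROLLARY 4.2.** *For either of these two sets, of size $\nu$, and for every $t\ge1$, one can find $\min(t,\nu)$ members in time polynomial in $L$ and $t$.*

PROOF: We may assume $P(G,w)\ne\emptyset$. The two sets correspond to the rays of

$$\{y\ge0:\ y\text{ a circulation},\ wy=0\}$$

and of

$$\{(y,\lambda)\ge0:\ y\text{ a circulation},\ wy+\lambda=0\}. \tag{4.4}$$

Both matrices have type $(1,0)$, and we apply a standard self-reduction. Running the algorithm of Lemma 4.1 with a time limit decides, in time polynomial in $L$ and $t$, whether such a cone has at least $t$ rays. If the given cone has fewer, list them all.

Otherwise scan the columns, deleting one whenever at least $t$ rays survive. What remains is a face with at least $t$ rays, of which fewer than $t$ vanish on any one remaining column. By minimality of supports, a ray that vanishes on no remaining column is the only ray of the face. So the face has at most $Lt$ rays, and Lemma 4.1 lists them. □

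The negative cycles of a digraph cannot be listed in time polynomial in the input and the output unless P = NP [9]. Give all the variables of (4.4) capacity one. The edges at the origin along which $\lambda$ increases then correspond to the negative cycles. Hence, unless P = NP, part (iii) of Theorem 3.2 fails as soon as one side row is present. Under the same assumption, the extreme directions cannot be left out of Theorem 4.1(ii).

Part (iii) likewise fails for three nonzero entries per column. Any system takes that form if each variable is given one copy per row and consecutive copies are equated.

We do not know whether all the neighbors of an extreme flow can be listed with polynomial delay when $P$ is bounded and has a fixed positive number of side constraints.

## 5. Numerical example.

Let an arc from $u$ to $v$ with gain $g$ have the entry $1$ in row $u$ and $-g$ in row $v$. Table I describes a network with three nodes and six arcs, all of capacity 3. Arcs 2 and 3 have gains 2 and 1/2, and the others have gain 1.

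Table I

| | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | $x_6$ | $e$ |
|---|---|---|---|---|---|---|---|
| node 1 | 1 | −2 | −1/2 | 0 | −1 | 1 | 1 |
| node 2 | −1 | 1 | 1 | 1 | 0 | 0 | 0 |
| node 3 | 0 | 0 | 0 | −1 | 1 | −1 | −1 |

The flow $x^0=(0,0,0,0,0,1)$ has arc 6 as its only floating arc, so it is extreme and degenerate. Eliminating this arc by Lemma 3.1 leaves

$$z_1=2z_2+\tfrac12z_3+z_4,\qquad z_1=z_2+z_3+z_4,\qquad z_1,\dots,z_5\ge0.$$

This cone has three rays. They give the neighbors shown in Table II.

Table II

| generalized cycle | $\delta$ | adjacent extreme flow |
|---|---|---|
| $\mu^1=(3,1,2,0,0,0)$ | 1 | $(3,1,2,0,0,1)$ |
| $\mu^2=(1,0,0,1,0,-1)$ | 1 | $(1,0,0,1,0,0)$ |
| $\mu^3=(0,0,0,0,1,1)$ | 2 | $(0,0,0,0,2,3)$ |

The support $R=\{1,2,3\}$ of $\mu^1$ contains three ordinary cycles, none of which can carry flow by itself. Let us follow Lemma 3.3 with $a=1$. For $T=\{1\}$, arc 4 is set to zero, and node 2 gives $z_1=z_2+z_3$. Both coefficients are positive, so control passes to arc 2. For $T=\{1,2\}$ the two equations give $z_2=z_3/2$, so arc 2 controls $R$.

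The vector $\mu^2+\mu^3=(1,0,0,1,1,0)$ is also a generalized cycle. It has $\delta=3$ and leads to the extreme flow $x'=(3,0,0,3,3,1)$. Together with arc 6, its support carries $\mu^2$ and $\mu^3$ as well. By Theorem 3.2, $x'$ is not adjacent to $x^0$.

Finally, add the side constraint $x_1=x_5$. The edge directions at $x^0$ become $\mu^1+3\mu^3$ and $\mu^2+\mu^3$. The neighbors of $x^0$ are now $(2,\tfrac23,\tfrac43,0,2,3)$ and $x'$.
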